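# A Short Convergence Proof for a Nonmonotone Trust Region Algorithm in LC¹ Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract:** Zhou and Xu gave a nonmonotone trust region algorithm for minimizing a function with a locally Lipschitz gradient. We give a short, self-contained proof of their convergence theorem: if the initial level set is bounded, then the algorithm stops or $\liminf\|\nabla f(x_k)\|=0$. The nonmonotonicity is handled by taking one upper limit of the function values. Their assumptions on the curvature and on the boundedness of $f$ are not needed.

**Key Words:** LC¹ optimization, nonmonotone trust region algorithm, global convergence

## 1. Introduction

We study the problem

$$\min_{x\in\mathbb R^n} f(x), \tag{1.1}$$

where $f\in LC^1$, that is, $f$ is differentiable and $\nabla f$ is locally Lipschitz.

Sun, de Sampaio and Yuan [9] treated (1.1) by a trust region method whose model uses a second order Dini derivative. Zhou and Xu [10] made that method nonmonotone by comparing each trial value with a *reference value*, the largest of several recent function values. This rule is due to Grippo, Lampariello and Lucidi [6], and was brought to trust region methods by Deng, Xiao and Zhou [3]. The main result of [10], Theorem 3.3 there, is that $\liminf\|\nabla f(x_k)\|=0$ when $f$ is bounded and assumptions A1 and A2 below hold.

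The usual analysis of this rule, followed in [10], shows that the reference values decrease and converge, and then transfers this information to individual steps. For example, the trust region proof of Ahookhosh and Ghaderi [1, Lemmas 4–9, Theorem 10] first shows that the function values and the reference values have the same limit. For proximal gradient methods, Jia and Wang [7, Proposition 4.1] make the transfer by a backward induction through the memory, as in [6]. For direct search, Ding, Tran and Vicente [4, Section 3.1] instead construct a merit function with a separate correction for each stored value, and then count iterations. These three papers also prove stronger conclusions for their own algorithms, which we do not pursue.

We prove the theorem of [10] without exhibiting any decreasing quantity. If the gradients stay away from zero, then every late function value lies a fixed amount below some other late function value. No bounded sequence has this property. The proof needs no monotonicity or convergence of the reference values, no induction through the memory, no merit function, and no case analysis of convergent subsequences. It uses no lemma of [9] or [10].

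The steepest descent test step and the lower bound on the radius are classical; see Powell [8] and Conn, Gould and Toint [2, Chapter 6]. We prove the forms we need. The simplification lies in the last step, which adapts a device familiar from delayed and asynchronous iterations: one uses only that the delayed index tends to infinity (compare [5, Lemma 3.2]).

## 2. Algorithm and Assumptions

Write $f_k=f(x_k)$ and $g_k=\nabla f(x_k)$. The second order Dini upper directional derivative is

$$f''_D(x;d)=\limsup_{t\downarrow0}\frac{[\nabla f(x+td)-\nabla f(x)]^Td}{t},$$

and the subproblem at iteration $k$ is

$$\min_{\|d\|\le\Delta_k}\ \Phi_k(d):=f_k+g_k^Td+\tfrac12f''_D(x_k;d). \tag{2.1}$$

Fix $\beta_0\in(0,1]$. An *approximate solution* of (2.1) is a vector $d_k$ with $\|d_k\|\le\Delta_k$ that achieves the fraction $\beta_0$ of the best model decrease:

$$f_k-\Phi_k(d_k)\ge\beta_0\,[f_k-\Phi_k(d)]\qquad\text{whenever }\|d\|\le\Delta_k. \tag{2.2}$$

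The memory lengths are integers $m(k)$ which, for a fixed integer $M\ge0$, satisfy

$$m(0)=0,\qquad 0\le m(k)\le\min\{m(k-1)+1,\,M\}\quad(k\ge1). \tag{2.3}$$

Let $l(k)$ be an index $j\in\{k-m(k),\dots,k\}$ at which $f_j$ is largest. All we shall use about it is that

$$0\le l(k)\le k,\qquad f_{l(k)}\ge f_k,\qquad l(k)\to\infty\ \text{ as }k\to\infty. \tag{2.4}$$

**Algorithm NTR** ([10]).

*Step 0.* Choose $x_0\in\mathbb R^n$, $\varepsilon_0\ge0$, $\Delta_0>0$, $0<\beta_2<1<\beta_1$ and $0<\beta_3<\beta_4<1$. Put $k=0$.

*Step 1.* Stop if $\|g_k\|\le\varepsilon_0$. If not, take an approximate solution $d_k$ of (2.1).

*Step 2.* Form

$$\mathrm{Pred}_k=f_{l(k)}-\Phi_k(d_k),\qquad r_k=\frac{f_{l(k)}-f(x_k+d_k)}{\mathrm{Pred}_k}.$$

*Step 3.* If $r_k>\beta_2$, *accept*: put $x_{k+1}=x_k+d_k$ and choose $\Delta_{k+1}\in[\Delta_k,\beta_1\Delta_k]$. Otherwise *reject*: put $x_{k+1}=x_k$ and choose $\Delta_{k+1}\in[\beta_3\Delta_k,\beta_4\Delta_k]$.

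*Step 4.* Increase $k$ by one and return to Step 1.

In [10] the tolerance $\varepsilon_0$ is positive. We also allow $\varepsilon_0=0$. Besides the boundedness of $f$, that paper assumes the following.

**A1.** There are constants $0<c_1\le c_2$ with $c_1\|d_k\|^2\le f''_D(x_k;d_k)\le c_2\|d_k\|^2$ for all $k$.

**A2.** $L(x_0)=\{x: f(x)\le f(x_0)\}$ is a bounded set.

We use only A2.

## 3. The Global Convergence of Algorithm NTR

Two elementary observations precede the theorem.

**Lemma 3.1.** *Let $f\in LC^1$ satisfy A2. There is $C>0$ such that, for $x\in L(x_0)$ and $\|d\|\le\Delta_0$,*

$$|f''_D(x;d)|\le C\|d\|^2,\qquad |f(x+d)-f(x)-\nabla f(x)^Td|\le\tfrac C2\|d\|^2. \tag{3.1}$$

*Proof.* All the segments $[x,x+d]$ lie in one compact ball, on which $\nabla f$ has a Lipschitz constant $C>0$. Hence $|[\nabla f(x+td)-\nabla f(x)]^Td|\le Ct\|d\|^2$ for $0\le t\le1$. Dividing by $t$ and letting $t\downarrow0$ gives the first bound. Integrating over $[0,1]$ gives the second. ∎

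**Lemma 3.2.** *Let $f\in LC^1$ satisfy A2. Then $\mathrm{Pred}_k>0$ whenever Step 2 is reached, and all iterates lie in $L(x_0)$. In particular, $\{f_k\}$ is bounded.*

*Proof.* Suppose that $x_0,\dots,x_k\in L(x_0)$ and Step 2 is reached. Then $g_k\ne0$, so (3.1) gives $\Phi_k(-tg_k)<f_k$ for small $t>0$. By (2.2) and (2.4), $\mathrm{Pred}_k>0$. Whether the step is accepted or rejected, it follows that $f_{k+1}\le f_{l(k)}\le f_0$, which completes the induction. Finally, the continuous function $f$ is bounded on the compact set $L(x_0)$. ∎

**Theorem 3.3.** *Let $f\in LC^1$ satisfy A2. Then Algorithm NTR either stops at a point with $\|\nabla f(x_k)\|\le\varepsilon_0$, or generates an infinite sequence with*

$$\liminf_{k\to\infty}\|\nabla f(x_k)\|=0.$$

*In particular, it stops if $\varepsilon_0>0$.*

*Proof.* Suppose not. Then the algorithm never stops and no $g_k$ vanishes, so there is $\varepsilon>0$ with $\|g_k\|\ge\varepsilon$ for all $k$. Fix $\delta\in(0,\Delta_0]$ with $2C\delta<(1-\beta_2)\beta_0\varepsilon$. In particular, $C\delta<\varepsilon$.

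Take $d=-tg_k/\|g_k\|$ in (2.2), with $t=\min\{\Delta_k,\delta\}$. By (2.4) and (3.1),

$$\mathrm{Pred}_k\ge\beta_0\left(\varepsilon t-\tfrac C2t^2\right)\ge\tfrac12\beta_0\varepsilon\min\{\Delta_k,\delta\}. \tag{3.2}$$

If $\Delta_k\le\delta$, the step is accepted, because (3.1) and (3.2) give

$$1-r_k=\frac{f(x_k+d_k)-\Phi_k(d_k)}{\mathrm{Pred}_k}\le\frac{C\Delta_k^2}{\frac12\beta_0\varepsilon\Delta_k}<1-\beta_2.$$

The radius therefore shrinks only when it exceeds $\delta$, and so $\Delta_k\ge\beta_3\delta$ for all $k$. It follows that infinitely many steps are accepted, since otherwise $\Delta_k\to0$. By (3.2), each accepted iteration $j$ satisfies $f_{j+1}\le f_{l(j)}-\eta$, where $\eta=\frac12\beta_0\beta_2\beta_3\varepsilon\delta>0$.

For large $k$, let $s(k)$ be the last accepted iteration before $k$. Rejections do not move the iterate, so

$$f_k=f_{s(k)+1}\le f_{l(s(k))}-\eta. \tag{3.3}$$

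Since $s(k)\to\infty$, (2.4) gives $l(s(k))\to\infty$. Taking upper limits in (3.3) yields

$$\limsup_{k\to\infty}f_k\le\limsup_{k\to\infty}f_k-\eta,$$

which is impossible because $\{f_k\}$ is bounded. ∎

**Remark 3.4.** The counterpart of (3.3) in [10] is its inequality (3.6), $f_{l(k)}\le f_{l(l(k)-1)}-\eta$, which is combined with the monotone convergence of $f_{l(k)}$. Two points in that argument need further justification. The decrease is established only along a subsequence of accepted iterations, and $l(k)-1$ need not belong to it. Also, $\eta$ is defined through the infimum of the radii along that subsequence, which is not shown to be positive. The index $s(k)$ and the bound $\Delta_k\ge\beta_3\delta$ settle these two points.

**Remark 3.5.** The memory enters the proofs only through (2.4). Thus Theorem 3.3 holds, with the same proof, when (2.3) is replaced by

$$0\le m(k)\le k,\qquad k-m(k)\to\infty.$$

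The memory length may then be unbounded and may jump, so the reference values need not be monotone.

The condition $k-m(k)\to\infty$ cannot simply be omitted. Take $f(x)=\sqrt{1+x^2}$ on $\mathbb R$, with $x_0=3$, $\varepsilon_0=0$, $\beta_2=\frac12$ and $m(k)=k$. Start with radius $2$, keep it after each acceptance, and solve (2.1) exactly. The unconstrained minimizer of the model at $x$ is $d=-x(1+x^2)$, so the trial point is $1$ from $x=3$, and $\mp1$ from $x=\pm1$. In each case $f_{l(k)}=\sqrt{10}$ and $0<\Phi_k(d_k)<\sqrt{10}$. Hence

$$r_k>\frac{\sqrt{10}-\sqrt2}{\sqrt{10}}>\frac12.$$

Every step is accepted, the iterates are $3,1,-1,1,-1,\dots$, and $|f'(x_k)|=1/\sqrt2$ for all $k\ge1$.
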